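# Competition slows cooperation: Tight round bounds for high-dimensional strongly monotone multi-cluster games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-cluster game, agents cooperate within clusters while the clusters compete. Several Nash equilibrium seeking algorithms converge linearly in this setting, and we ask how many communication rounds the problem itself requires. Let $\kappa_2$ and $\kappa_1$ be the Lipschitz constants of the local gradients in a cluster's own action and in its rivals' actions, each divided by the strong monotonicity constant. Consider any fixed strongly connected directed network with at least two clusters, one of which has at least two agents. We prove that the optimal number of rounds for accuracy $\varepsilon$ is $\Theta(\sqrt{\kappa_2(1+\kappa_1)}\,\ln(1/\varepsilon))$, with constants depending only on the network. This holds when $\kappa_1\le\kappa_2$, both $\kappa_2$ and $1/\varepsilon$ exceed absolute constants, the dimension $p$ is large, and the message length is between $p\log_2p$ and $2^{\sqrt p}$ bits. The lower bound allows arbitrary messages, randomization, and unlimited local computation with full knowledge of one's own cost. It can polynomially exceed the combined cost of distributed optimization and of a game between single agents.

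## I. Introduction

Networks of microgrids, vehicle fleets and service providers consist of groups whose members share a goal but hold private data. Multi-cluster games [2] describe such systems. Each cluster minimizes the average cost of its agents, and this cost depends on the actions of the other clusters. The model contains distributed optimization, where there is one cluster, and non-cooperative games, where every cluster is a single agent.

Nash equilibrium (NE) seeking algorithms for this model combine tools from the two special cases. Consensus and gradient tracking give linear convergence over undirected graphs [3], [4] and directed graphs [5]. Nguyen, Bianchi, Dörfler, Nguyen and Nedić [1] treat constraints and directed graphs together. Their assumptions separate a cluster's own smoothness $L_2$ from its coupling $L_1$ to the rivals. With strong monotonicity constant $\mu$, this gives two condition numbers, $\kappa_2=L_2/\mu$ and $\kappa_1=L_1/\mu$. On a fixed network, pure cooperation takes $O(\sqrt{\kappa_2})$ rounds per digit of accuracy [7], and pure competition takes $O(1+\kappa_1)$ rounds (cf. [11]). One may therefore hope to solve a multi-cluster game for the sum of the two costs.

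The closest results count gradient evaluations in two-player zero-sum games. Zhang, Hong and Zhang [8] proved a lower bound of order $\sqrt{\kappa_2}+\kappa_1$. Wang and Li [9] attained $\sqrt{\kappa_2(1+\kappa_1)}$ up to logarithms when $\kappa_1\le\kappa_2$, and a recent preprint [10] shows that their bound is tight up to logarithms for nonlinear coupling.

These results do not settle the communication question, because an agent can do much more with its own cost than evaluate a gradient. Indeed, local computation restores the additive rate both for sums of strongly convex–concave functions and for quadratic games (Remarks 1 and 2). The classical round lower bounds for smooth distributed optimization [6], [7] use quadratic instances and restrict the vectors that agents can form.

**Contributions.** We show that the additive rate is impossible in multi-cluster games, and we determine the correct one.

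- Suppose that $\kappa_1\le\kappa_2$, that $\kappa_2$ exceeds an absolute constant, and that $\varepsilon\le1/100$. Every protocol needs $\Omega(\Delta\sqrt{\kappa_2(1+\kappa_1)}\ln(1/\varepsilon))$ rounds, where $\Delta$ is the distance between two large groups of agents in one cluster (Theorem 2). The required dimension is polynomial in $\kappa_2/\varepsilon$ and logarithmic in the number of agents and the message length. The bound holds even when every coupling term and every rival's cost is common knowledge.
- An algorithm assembled from known components attains this dependence on $\kappa_1,\kappa_2,\varepsilon$, with constraints and over directed graphs (Theorem 1). For a fixed number of cyclic clusters, its dependence on the network size is optimal too (Section V).

The lower bound is the main result. Its new ingredient is a publicly known nonlinear rival that forces a cluster to follow a longer chain of its own private data, while the game remains globally strongly monotone.

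**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. The projection onto a closed convex set $X$ is $\Pi_X$, and its normal cone is $\mathrm N_X$. The matrix $P_S$ sets the coordinates outside $S$ to zero. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## II. Problem Formulation

### A. Multi-cluster Game

A set $\mathcal V$ of $N$ agents is partitioned into clusters $\mathcal V_1,\dots,\mathcal V_H$ of sizes $N_1,\dots,N_H$. Cluster $h$ chooses $x_h\in X_h\subseteq\mathbb R^d$ to minimize
$$F_h(x_h,x_{-h})=\frac1{N_h}\sum_{i\in\mathcal V_h}f^i(x_h,x_{-h}).$$
Let $p=Hd$ and $X=X_1\times\dots\times X_H$. The game mapping is $M(x)=\mathrm{col}((\nabla_hF_h(x))_{h\in[H]})$. We use the assumptions of [1].

**Assumption 1.** Each $X_h$ is nonempty, closed and convex. For $i\in\mathcal V_h$, the cost $f^i$ is convex and continuously differentiable in $x_h$. On all of $\mathbb R^p$, its gradient $\nabla_hf^i$ is $L_1$-Lipschitz in $x_{-h}$ and $L_2$-Lipschitz in $x_h$.

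**Assumption 2.** The mapping $M$ is $\mu$-strongly monotone on $\mathbb R^p$, with $\mu>0$.

The game then has a unique NE $x^*$, characterized by $0\in M(x^*)+\mathrm N_X(x^*)$. Let $\mathfrak G$ be the class of such games that satisfy the normalization $\|x^*\|\le1$ and $\|\nabla_hf^i(0)\|\le L_2$.

### B. Communication Networks

Cluster $h$ communicates over a directed graph $\mathcal G_h$ on $\mathcal V_h$. A directed graph $\mathcal G$ on $\mathcal V$ carries the inter-cluster traffic.

**Assumption 3.** The graphs $\mathcal G,\mathcal G_1,\dots,\mathcal G_H$ are fixed and strongly connected.

Let $\mathsf D$ be the largest of their diameters, and let $\mathsf D_{\rm in}$ be the largest diameter among the $\mathcal G_h$. Let $\bar{\mathcal G}$ be the union of all the graphs.

**Definition 1 (Width).** Suppose that some cluster has at least two agents. The width $\Delta$ is the largest integer with the following property. Some cluster $h$ contains disjoint sets $\mathcal A_0,\mathcal A_1$, each with at least $N_h/4$ agents, such that every directed path in $\bar{\mathcal G}$ from either set to the other has at least $\Delta$ links.

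Splitting a cluster in half shows that $\Delta\ge1$. Also, $\Delta\le\mathsf D<N$.

### C. Protocols

Agent $i\in\mathcal V_h$ knows the whole function $f^i$, the set $X_h$, the network and the constants. In each round, it sends a string of $B$ bits along each outgoing link of $\bar{\mathcal G}$. These strings may be arbitrary functions of its data, the messages received in earlier rounds, and shared randomness.

**Definition 2.** A $T$-round protocol is *$\varepsilon$-accurate* if, for every game in $\mathfrak G$, with probability at least $1/2$, every agent of every cluster $h$ outputs a point within $\varepsilon$ of $x_h^*$.

Some limit on the message length is necessary, since otherwise the agents could transmit their cost functions.

## III. Algorithm

The algorithm is a hybrid proximal extragradient method [13] in which each cluster freezes its rivals during the proximal step. Such decoupling also appears in [9], [11]. We use the following inner solver.

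**Lemma 1 ([14], FISTA followed by FISTA-G).** Let $\varphi$ be convex with $L$-Lipschitz gradient, and let $u^*$ minimize it over a closed convex set $Y$. Given $u^0$ and $K\ge1$, one can compute $u\in Y$ and $r\in\nabla\varphi(u)+\mathrm N_Y(u)$ with
$$\|r\|\le CL\|u^0-u^*\|/K^2.$$
The method uses $O(K)$ gradients and projections, together with linear combinations whose coefficients depend only on $K$ and $L$.

Put $\bar L_1=\sqrt{H-1}\,L_1$, $\bar\kappa_1=\bar L_1/\mu$ and $\rho=4(\bar L_1+\mu)$. Each cluster selects a root. The root evaluates $\nabla_hF_h$ by sending the query down a shortest-path tree of $\mathcal G_h$ and summing the answers up another one. This takes at most $2\mathsf D_{\rm in}$ rounds.

Starting from $x(0)=\Pi_X[0]$, the clusters repeat the following steps.

- **Broadcast** $x(k)$ over $\mathcal G$.
- **Solve locally.** Apply Lemma 1, starting at $x_h(k)$, to
$$\varphi_h(u)=F_h(u,x_{-h}(k))+\tfrac\rho2\|u-x_h(k)\|^2$$
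over $X_h$, with minimizer $u_h^*$. Taking $K=O(\sqrt{1+L_2/\rho})$ gives $u_h,r_h$ with $\|r_h\|\le\frac\rho5\|x_h(k)-u_h^*\|$.
- **Broadcast and correct.** Broadcast $u$ over $\mathcal G$, and set
$$g_h=r_h-\rho(u_h-x_h(k))+\nabla_hF_h(u)-\nabla_hF_h(u_h,x_{-h}(k)),$$
$$x_h(k+1)=\Pi_{X_h}[x_h(k)-g_h/\rho].$$

## IV. Analysis

### A. Convergence of the Algorithm

**Theorem 1.** Let Assumption 3 hold and let $\varepsilon\le1/2$. On every game in $\mathfrak G$, the algorithm reaches accuracy $\varepsilon$ within
$$C\Big[\mathsf D(1+\bar\kappa_1)+\mathsf D_{\rm in}\sqrt{\kappa_2(1+\bar\kappa_1)}\Big]\ln\frac1\varepsilon$$
rounds. If $d$ is large enough in terms of the network, $\kappa_1$, $\kappa_2$ and $\varepsilon$, then messages of $p\log_2p$ bits suffice.

*Proof.* Write $x=x(k)$. Strong convexity gives $\|u_h-u_h^*\|\le\|r_h\|/\rho$, and hence $\|r_h\|\le\frac\rho4\|x_h-u_h\|$. By construction, $g\in M(u)+\mathrm N_X(u)$. By Assumption 1,
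$$\|g+\rho(u-x)\|\le(\rho/4+\bar L_1)\|u-x\|\le\tfrac\rho2\|u-x\|.$$
For $x^+=x-g/\rho$, Assumption 2 yields
$$\begin{aligned}\|x^+-x^*\|^2&=\|x-x^*\|^2-\tfrac2\rho\langle g,u-x^*\rangle+\|x^+-u\|^2-\|x-u\|^2\\&\le\|x-x^*\|^2-\tfrac{2\mu}\rho\|u-x^*\|^2-\tfrac34\|x-u\|^2\\&\le(1-\mu/\rho)\|x-x^*\|^2.\end{aligned}$$
Projection onto $X$ does not increase this distance. Thus $O((1+\bar\kappa_1)\ln(1/\varepsilon))$ iterations give accuracy $\varepsilon/2$. Each takes $O(\mathsf D+K\mathsf D_{\rm in})$ rounds.

For the bit count, rescale the costs so that $\mu=1$. The run is a fixed sequence of Lipschitz operations. Their number, their Lipschitz constants and their values at the origin are bounded independently of $d$. Hence there is $K_0$, independent of $d$, that bounds both the norms of the transmitted vectors and the amplification of errors in them. Rounding coordinates to precision $\varepsilon/(2K_0\sqrt p)$ changes the output by at most $\varepsilon/2$. It uses $\frac12\log_2p+O(\ln(K_0/\varepsilon))$ bits per coordinate. ∎

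### B. Preliminaries for the Lower Bound

Let $\mathcal T$ be the complete $b$-ary tree of depth $n$. A *pointer map* $\sigma$ assigns a child $\sigma(w)$ to every non-leaf node $w$. It defines the *hidden path* $w_0,\dots,w_n$, where $w_0$ is the root and $w_{j+1}=\sigma(w_j)$. For $s\in\{0,1\}$, let $\sigma_s$ consist of the pointers at depths congruent to $s$ modulo 2.

The next lemma is a standard pointer-chasing bound, following [15], [16]. We prove the form that we need.

**Lemma 2.** Let $\sigma$ be uniformly random, and let party $s$ hold $\sigma_s$. Suppose that the parties make $r<n$ deterministic simultaneous exchanges of fixed-length messages, with at most $\beta$ bits in total. The party that does not hold the depth-$r$ pointers then lists at most $\ell$ nodes. The list contains $w_{r+1}$ with probability at most $\ell/b+r\sqrt{\beta/b}$.

*Proof.* Let $Z_t$ consist of $w_t$ and the first $t$ exchanges. Each value of $Z_t$ describes a product set of inputs, so $\sigma_0$ and $\sigma_1$ are independent given $Z_t$. Let $\epsilon_t$ be the expected total variation distance between the law of $w_{t+1}$ given $Z_t$ and the uniform law on the children of $w_t$. Then $\epsilon_0=0$.

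Let party $s$ hold the depth-$t$ pointers, and let $Y$ be the other party's message in exchange $t+1$. For a child $w$ of $w_t$, let $\tau(w)$ be the distance from uniform of the law of $\sigma(w)$ given $(Z_t,Y)$.

The rest of $Z_{t+1}$ is a function of $(Z_t,\sigma_s)$, so it does not change the conditional law of $\sigma_{1-s}$. Hence $\epsilon_{t+1}=\mathbb E\,\tau(w_{t+1})$. Since $w_{t+1}$ and $Y$ are independent given $Z_t$,
$$\epsilon_{t+1}\le\epsilon_t+\mathbb E\Big[\frac1b\sum_{w\text{ child of }w_t}\tau(w)\Big].$$
Given $w_t$ alone, these $b$ pointers are independent and uniform. Their mutual informations with the messages therefore sum to at most $\beta$ bits. By the inequalities of Pinsker and Jensen, the last expectation is at most $\sqrt{\beta/b}$.

Thus $\epsilon_r\le r\sqrt{\beta/b}$. The list is independent of $w_{r+1}$ given $Z_r$, which proves the claim. ∎

### C. Costs on the Tree

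We first explain the design. Along the hidden path, two private convex functions will act as the usual tridiagonal quadratic. The rival will add a multiple $\lambda(z_{j+m}-z_j)$ of a long-range difference to coordinate $j$. On a decaying profile, this term offsets the pull toward zero, so the equilibrium extends further along the path. The term is not monotone, but the tridiagonal part absorbs it when $\lambda\le c/m^2$.

An agent who knew this term could skip $m$ pointers at once. We therefore replace $z_{j+m}$ by the maximum over *all* descendants $m$ levels down, which involves no pointers. This maximum may select a wrong node. The private functions must then supply the missing curvature, although neither of them knows the hidden path.

Fix an integer $m\in[n]$ and $\delta\in(0,1]$, and put $\psi(t)=(t-\delta)_+$. Let $\mathrm{des}(w)$ be the set of descendants of $w$ exactly $m$ levels below it. Define $E:\mathbb R^{\mathcal T}\to\mathbb R^{\mathcal T}$ by
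$$E_w(z)=\max_{w'\in\mathrm{des}(w)}\psi(z_{w'})-\psi(z_w),$$
where an empty maximum is $0$. The map $E$ does not depend on $\sigma$. It is $2$-Lipschitz because the sets $\mathrm{des}(w)$ are disjoint.

Call a node *$s$-excluded* if the path from the root to it disobeys a pointer of $\sigma_s$. A node is off the hidden path exactly when it is $s$-excluded for some $s$. Let $\mathcal P_s$ consist of the pairs $(w,\sigma(w))$ for which the pointer of $w$ belongs to $\sigma_s$ and $w$ is not $s$-excluded. These pairs are disjoint and contain no $s$-excluded node. Define the polyhedra
$$\mathcal K_{s,w}=\{z:\ z_w\ge-\delta,\ \ 6z_{w'}\le z_w+4\delta\text{ for all }s\text{-excluded }w'\in\mathrm{des}(w)\}.$$
Let $G_s=G_s^1+G_s^2+G_s^3+G_s^4$, where
$$\begin{aligned}
G_s^1(z)&=\tfrac12\|z\|^2-\tfrac14\sum_{(w,w')\in\mathcal P_s}\psi(z_w+z_{w'})^2,\\
G_s^2(z)&=\tfrac12\|z\|^2-\tfrac12\sum_w\psi(z_w)^2,\\
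G_s^3(z)&=\tfrac12\sum_{(w,w')\in\mathcal P_s}\ \sum_{a=1}^{4m}\frac1{a^2}\Big(\big(1-\tfrac a{8m}\big)z_w-z_{w'}-\tfrac\delta{16m}\Big)_+^2,\\
G_s^4(z)&=\tfrac12\sum_w\mathrm{dist}(z,\mathcal K_{s,w})^2.
\end{aligned}$$
The function $G_s$ depends only on $\sigma_s$. Its four parts are convex, with piecewise affine gradients whose Lipschitz constants are at most $1,1,4,2$. For the last constant, each coordinate occurs in at most two terms. Write $G=G_0+G_1$.

The following inequality is the core of the lower bound.

**Lemma 3.** For all $z,z'\in\mathbb R^{\mathcal T}$,
$$|\langle E(z)-E(z'),z-z'\rangle|+\|E(z)-E(z')\|^2\le Cm^2\langle\nabla G(z)-\nabla G(z'),z-z'\rangle.\tag{1}$$

*Proof.* Outside finitely many hyperplanes, $E$ and the gradients of all the terms are locally affine, and the coordinates of $z$ are distinct and different from $\delta$. Fix such a $z$ and a direction $\zeta$. Let $J$ be the Jacobian of $E$ at $z$, and let $Q=\zeta^{\mathsf T}\nabla^2G(z)\zeta$. It suffices to prove
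$$|\zeta^{\mathsf T}J\zeta|+\|J\zeta\|^2\lesssim m^2Q.\tag{2}$$
Integration along segments, Jensen's inequality and continuity then give (1).

Write $z_j,\zeta_j$ for the coordinates at $w_j$, and set $\zeta_j=0$ for $j\notin\{0,\dots,n\}$. The contribution of $G_s^1$ to $Q$ is at least
$$\tfrac12\sum_{(w,w')\in\mathcal P_s}(\zeta_w-\zeta_{w'})^2+\sum_{w\text{ in no pair of }\mathcal P_s}\zeta_w^2.$$
Each off-path node, as well as $w_0$ and $w_n$, is unpaired for some $s$. Adding the contribution of $G_0^2$, we get
$$\sum_{w\text{ off path}}\zeta_w^2+\sum_{j\in\mathbb Z}(\zeta_{j+1}-\zeta_j)^2+\sum_{w:\,z_w<\delta}\zeta_w^2\lesssim Q.\tag{3}$$
By Cauchy–Schwarz,
$$W:=\sum_{j\in\mathbb Z}(\zeta_{j+m}-\zeta_j)^2\lesssim m^2Q.\tag{4}$$

Define $J_0$ by $(J_0\zeta)_{w_j}=\zeta_{j+m}-\zeta_j$, with zero rows off the path. Then $\|J_0\zeta\|^2\le W$ and $\zeta^{\mathsf T}J_0\zeta=-W/2$. Call $j$ *irregular* if row $w_j$ of $J$ differs from that of $J_0$. We claim that
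$$\sum_{j\text{ irregular}}\zeta_j^2\lesssim m^2Q.\tag{5}$$
An index with $j+m>n$ and $z_j>\delta$ is regular. Every irregular index therefore falls into one of three cases.

*Case 1: $z_j<\delta$, or $j+m\le n$ and $z_{j+m}<\delta$.* These indices contribute $O(m^2Q)$ by (3) and (4).

*Case 2: $z_j,z_{j+m}>\delta$ and $z_{j+m}\le z_j/2$.* Let $l\le j+m$ be the first index after $j$ with $z_l\le z_j/2$. For $j\le i<l$ we have $z_i>\delta/2$. Let $t_i$ be $1-z_{i+1}/z_i$, clipped to $[0,1]$. Then $\prod_i(1-t_i)\le1/2$, so $\sum_it_i\ge1/2$.

If $1\le a\le4mt_i$, the term of $G_0^3+G_1^3$ indexed by $(w_i,w_{i+1})$ and $a$ is active, since its argument is at least
$$\frac{a}{8m}z_i-\frac\delta{16m}>0.$$
There are at least $\sum_i\lfloor4mt_i\rfloor\ge m$ such pairs $(i,a)$. Each satisfies the identity
$$\frac{\zeta_i}{8m}=\frac1a(\zeta_i-\zeta_{i+1})-\frac1a\Big(\big(1-\tfrac a{8m}\big)\zeta_i-\zeta_{i+1}\Big).\tag{6}$$
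Let $\mathcal E_i$ be $(\zeta_i-\zeta_{i+1})^2$ plus the contribution to $Q$ of all the $G^3$ terms on $(w_i,w_{i+1})$. By (3), $\sum_i\mathcal E_i\lesssim Q$.

Square (6), sum over these pairs, and use $\sum_aa^{-2}<2$. As there are at least $m$ pairs, some $i\in[j,l)$ satisfies $\zeta_i^2\lesssim m\sum_{i'=j}^{j+m-1}\mathcal E_{i'}$. Cauchy–Schwarz gives the same bound for $(\zeta_j-\zeta_i)^2$, and hence for $\zeta_j^2$. Each $\mathcal E_{i'}$ lies in at most $m$ windows, so these indices contribute $O(m^2Q)$.

*Case 3: $z_j,z_{j+m}>\delta$ and $z_{j+m}>z_j/2$.* Since $j$ is irregular, the maximum in $E_{w_j}$ is attained at an off-path node $w'$. This node is $s$-excluded for some $s$, and $z_{w'}>\max\{\delta,z_j/2\}$. Hence $6z_{w'}>z_j+4\delta$, and $z\notin\mathcal K_{s,w_j}$.

The vector $z-\Pi_{\mathcal K_{s,w_j}}[z]$ is a nonnegative combination of the outward normals of the constraints. It is therefore a positive multiple of $\pi-\mathbf e_{w_j}$. Here $\mathbf e_{w_j}$ is the coordinate vector, $\|\pi\|\le6$, and $\pi$ is supported on the off-path nodes of $\mathrm{des}(w_j)$.

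Convexity of the distance function gives $\nabla^2(\frac12\mathrm{dist}^2)\succeq\nabla\mathrm{dist}\,\nabla\mathrm{dist}^{\mathsf T}$. The corresponding term of $G_s^4$ thus contributes at least $(\zeta_j-\langle\pi,\zeta\rangle)^2/37$ to $Q$. The sets $\mathrm{des}(w_j)$ are disjoint, so by (3) the squares $\langle\pi,\zeta\rangle^2$ sum over $j$ to $O(Q)$. These indices contribute $O(Q)$, and (5) follows.

Let $P$ project onto the off-path nodes and the nodes $w_j,w_{j+m}$ with $j$ irregular. By (3)–(5), $\|P\zeta\|^2\lesssim m^2Q$. Descendants of off-path nodes are off the path, so $J-J_0=P(J-J_0)P$. Since $\|J-J_0\|\le4$,
$$|\zeta^{\mathsf T}J\zeta|\le W/2+4\|P\zeta\|^2,\qquad\|J\zeta\|\le\sqrt W+4\|P\zeta\|.$$
This proves (2). ∎

### D. Reducing the Dimension

The space $\mathbb R^{\mathcal T}$ is so large that a single vector could encode all the pointers. We now pass to a much smaller space. Dead zones and nearly orthogonal vectors are familiar tools in lower bounds [17], [18]. Here they must also preserve (1).

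Put $\Phi_s(z)=G_s(z)-\|z\|^2$ and $\delta_0=\delta/(32m)$. A node is *large* in $z$ if $|z_w|>\delta_0$. A set $S$ *covers* $z$ if it contains each large node $w$, together with its parent, its child $\sigma(w)$ and its ancestor $m$ levels up, whenever these exist.

**Lemma 4.** If $S$ covers $z$ and $\Psi\in\{\nabla\Phi_0,\nabla\Phi_1,E\}$, then $\Psi(z)=\Psi(P_Sz)$, and this vector is supported in $S$.

*Proof.* A term of $\Phi_s$ on a single node or on a pair has zero gradient unless one of its nodes is large. In that case all its nodes lie in $S$.

Next consider $\mathcal K_{s,w}$. The constraint of a descendant with $z_{w'}\le\delta/2$ can be deleted without changing the projection of $z$. Indeed, after deletion that coordinate stays fixed, and its constraint follows from $z_w\ge-\delta$. The gradient of this term therefore involves only $w$ and its large descendants. It vanishes unless one of these nodes is large, in which case they all lie in $S$. The component $E_w$ has the same two properties. ∎

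Set $\ell=18/\delta_0^2$ and $\eta=\delta/(8\ell)$. Choose unit vectors $v_w\in\mathbb R^d$, $w\in\mathcal T$, that are orthogonal at different depths and satisfy $|\langle v_w,v_{w'}\rangle|\le\eta$ for distinct nodes of equal depth. Random sign vectors and Hoeffding's inequality show that this is possible when
$$d\ge Cn^2\eta^{-2}\ln b.\tag{7}$$
Let $U$ be the matrix with columns $v_w$. It does not depend on $\sigma$.

Gershgorin's theorem gives $\|UP_S\|^2\le1+|S|\eta$. If $x\in\mathbb B_3$ and $U^{\mathsf T}x$ has $k$ large nodes, then $k\delta_0^2\le9(1+k\eta)$, so
$$k\le\ell.\tag{8}$$
Consequently, for $x,x'\in\mathbb B_3$, some set $S$ with $|S|\le8\ell$ covers both $U^{\mathsf T}x$ and $U^{\mathsf T}x'$. It satisfies
$$\|UP_S\|^2\le1+\delta.\tag{9}$$

By Lemma 4 and (9), the function $\Phi_s(U^{\mathsf T}x)$ has a $C$-Lipschitz gradient on $\mathbb B_3$. Its value and gradient vanish at $0$. Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to $1$ on $\mathbb B_2$ and to $0$ outside $\mathbb B_3$. Then $\chi(x)\Phi_s(U^{\mathsf T}x)$ has a $C_0$-Lipschitz gradient on $\mathbb R^d$, for an absolute constant $C_0$. Define
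$$\hat G_s(x)=(1+\delta)\|x\|^2+\chi(x)\Phi_s(U^{\mathsf T}x)+C_0(\|x\|-1)_+^2,$$
$$\hat E(x)=UE(U^{\mathsf T}\Pi_{\mathbb B_2}[x]),\qquad\hat G=\hat G_0+\hat G_1.$$

**Lemma 5.** The map $\hat E$ is $4$-Lipschitz and each $\hat G_s$ is convex. There is an absolute constant $C_1\ge256$ such that $\nabla\hat G_s$ is $C_1$-Lipschitz and, for all $x,x'\in\mathbb R^d$,
$$|\langle\hat E(x)-\hat E(x'),x-x'\rangle|+\|\hat E(x)-\hat E(x')\|^2\le C_1m^2\langle\nabla\hat G(x)-\nabla\hat G(x'),x-x'\rangle.\tag{10}$$

*Proof.* The smoothness bound follows from the definition. Let $x,x'\in\mathbb B_2$, take $S$ as in (9), and put $z=P_SU^{\mathsf T}x$ and $z'=P_SU^{\mathsf T}x'$. Then $\|z-z'\|^2\le(1+\delta)\|x-x'\|^2$. Lemma 4 gives
$$\begin{aligned}\langle\nabla\hat G_s(x)-\nabla\hat G_s(x'),x-x'\rangle&\ge\langle\nabla G_s(z)-\nabla G_s(z'),z-z'\rangle\ge0,\\ \langle\hat E(x)-\hat E(x'),x-x'\rangle&=\langle E(z)-E(z'),z-z'\rangle,\\ \|\hat E(x)-\hat E(x')\|^2&\le2\|E(z)-E(z')\|^2.\end{aligned}$$
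This proves the Lipschitz bound for $\hat E$. With Lemma 3, it also proves convexity and (10) on $\mathbb B_2$.

Outside $\mathbb B_2$, the Hessian of $(\|x\|-1)_+^2$ is at least $I$. Hence $\nabla^2\hat G_s\succeq2I$ almost everywhere there. Convexity and the differential form (2) of (10) therefore hold almost everywhere on $\mathbb R^d$. Integrating along almost every segment and using continuity completes the proof. ∎

### E. Main Result

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let Assumption 3 hold, let $H\ge2$, and let some cluster have at least two agents. Suppose that
$$0\le\kappa_1\le\kappa_2,\qquad\kappa_2\ge C,\qquad0<\varepsilon\le\tfrac1{100},\qquad d\ge(\kappa_2/\varepsilon)^C\ln(NB).$$
Then every $\varepsilon$-accurate protocol uses
$$T\ge c\,\Delta\sqrt{\kappa_2(1+\kappa_1)}\,\ln\frac1\varepsilon$$
rounds. The bound holds on a family of unconstrained games that differ only in the costs of one cluster, and only through terms that depend on that cluster's own action.

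*Proof.* Number the clusters so that $\mathcal A_0,\mathcal A_1\subseteq\mathcal V_1$ attain the width.

*Step 1: The games.* Set
$$\Lambda=\frac{L_2}{5C_1},\qquad\nu=\frac\mu\Lambda,\qquad\lambda=\frac{L_1}{2C_1L_2},\qquad m=\Big\lfloor\big(C_1(\lambda+\nu)\big)^{-1/2}\Big\rfloor.$$
For $\kappa_2\ge10C_1^2$, we have $m\ge1$ and $C_1m^2(\lambda+\nu)\le1$. The parameters $n,\delta,b$ and $\gamma\in[0,1]$ are chosen below, independently of $\sigma$.

Give every agent of cluster 1 the cost
$$\Lambda\Big[\tfrac\lambda2\|x_1-x_2\|^2+\tfrac\nu2\|x_1\|^2-\gamma\langle v_{w_0},x_1\rangle\Big].$$
For the agents of $\mathcal A_s$, add the private term $\Lambda\frac{N_1}{|\mathcal A_s|}\hat G_s(x_1)$. Give every agent of cluster 2 the cost
$$\Lambda\Big[\tfrac\lambda2\|x_2-x_1+\hat E(x_1)\|^2+\tfrac\nu2\|x_2\|^2\Big].$$
Agents of any further cluster $h$ have cost $\frac\mu2\|x_h\|^2$ and play no role.

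*Step 2: The assumptions hold.* Every cost is convex in its own action. The own-action Lipschitz constants are at most $\Lambda(4C_1+1)\le L_2$. The coupling constants are at most $5\Lambda\lambda\le L_1$. The gradients at the origin have norm at most $\Lambda\gamma\le L_2$.

Consider two profiles whose first two blocks differ by $\xi_1$ and $\xi_2$. Let $\omega$ and $\omega_G$ be the corresponding differences of $\hat E$ and $\nabla\hat G$. These blocks contribute to $\Lambda^{-1}\langle M(x)-M(x'),x-x'\rangle$ the amount
$$\langle\omega_G,\xi_1\rangle+\lambda\big(\|\xi_1-\xi_2\|^2+\langle\omega,\xi_2\rangle\big)+\nu(\|\xi_1\|^2+\|\xi_2\|^2).$$
The expression multiplying $\lambda$ is at least $-|\langle\omega,\xi_1\rangle|-\|\omega\|^2/4$. By (10), the first two terms have a nonnegative sum. Thus $M$ is strongly monotone with constant $\Lambda\nu=\mu$.

*Step 3: The equilibrium decays slowly.* The best response of cluster 2 is $x_2=\frac\lambda{\lambda+\nu}(x_1-\hat E(x_1))$. Hence $x_1^*$ is the zero of
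$$\mathcal R(x_1)=\nabla\hat G(x_1)+\bar\lambda\hat E(x_1)+\bar\nu x_1-\gamma v_{w_0},$$
where
$$\bar\lambda=\frac{\lambda^2}{\lambda+\nu}\le\lambda,\qquad\bar\nu=\nu+\frac{\lambda\nu}{\lambda+\nu}\in[\nu,2\nu].$$
By (10), $\mathcal R$ is $\nu$-strongly monotone.

Let $\theta>0$ be the unique solution of
$$\cosh\theta-1+\bar\lambda(1-e^{-m\theta})=\bar\nu.\tag{11}$$
The first term gives $\theta\le2\sqrt\nu\le1/(8m)$. If $\lambda\ge\nu$, then $\bar\lambda\ge\lambda/2$, and the second term gives $\theta\le8\nu/(\lambda m)$. Using the first bound when $\lambda<\nu$ and the second otherwise, we obtain
$$\frac1\theta\ge c\,\frac{\sqrt{\lambda+\nu}}\nu\ge c\sqrt{\kappa_2(1+\kappa_1)}.\tag{12}$$
Also, $\nu\le\lambda m\theta+\theta^2\le2\theta$, so $1/\theta\lesssim\kappa_2$.

Put
$$q=e^{-\theta},\qquad\alpha_j=\tfrac18\sqrt{1-q^2}\,q^j,\qquad\gamma=\tfrac12(\alpha_{-1}+\alpha_0),\qquad\bar x=\sum_{j=0}^n\alpha_jv_{w_j}.$$
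Then $\|\bar x\|\le1/8$. The off-path coordinates of $U^{\mathsf T}\bar x$ have magnitude at most $\eta\le\delta_0$, so the hidden path covers this vector. By Lemma 4, we may set those coordinates to zero when evaluating $\mathcal R(\bar x)$.

The $G^4$ terms then vanish. So do the $G^3$ terms, because $q\ge1-1/(8m)$. Moreover, $|\psi(t)-t|\le\delta$ for $t\ge0$. Thus $\mathcal R(\bar x)$ lies in the span of the orthonormal vectors $v_{w_j}$, and its coefficient for $0\le j\le n-m$ is
$$\alpha_j-\tfrac12(\alpha_{j-1}+\alpha_{j+1})+\bar\lambda(\alpha_{j+m}-\alpha_j)+\bar\nu\alpha_j+O(\delta)=O(\delta).$$
Here we used (11), and at $j=0$ the choice of $\gamma$. The last $m$ coefficients are $O(q^n)$. Therefore
$$\|\bar x-x_1^*\|\lesssim(\sqrt n\,\delta+\sqrt m\,q^n)/\nu.$$
Choose $n=\lceil C\theta^{-1}\ln(\kappa_2/\varepsilon)\rceil$ and $\delta=\varepsilon/(C\kappa_2n)$, with $C$ large. Then $n\ge m$, $q^n\le\varepsilon$, and
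$$\|\bar x-x_1^*\|\le\varepsilon.\tag{13}$$
Since $\|x_2^*\|\le5\|x_1^*\|$, we have $\|x^*\|\le1$. All these games belong to $\mathfrak G$.

*Step 4: An accurate output reveals a deep node.* Let
$$r=\Big\lfloor\theta^{-1}\ln\frac1{32\varepsilon}\Big\rfloor-1.$$
Then $r<n$. Since $\theta\le1/8$ and $\varepsilon\le1/100$, we also have $r\ge c\,\theta^{-1}\ln(1/\varepsilon)$. Furthermore,
$$\sum_{j=r+1}^n\alpha_j^2=\frac{q^{2r+2}-q^{2n+2}}{64}\ge9\varepsilon^2.$$
Suppose that $\|\hat x-x_1^*\|\le\varepsilon$. By (13), the projection of $\hat x$ onto the span of $v_{w_{r+1}},\dots,v_{w_n}$ has norm at least $\varepsilon$. Some $j\ge r+1$ therefore satisfies
$$|\langle v_{w_j},\hat x\rangle|\ge\varepsilon/\sqrt{n+1}>\delta_0.$$

Given any output $\hat x\in\mathbb B_3$, list the depth-$(r+1)$ nodes whose subtrees contain a large node of $U^{\mathsf T}\hat x$. For other outputs, use the empty list. By (8), the list has at most $\ell$ entries. It contains $w_{r+1}$ whenever the output is accurate.

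*Step 5: Simulation.* Suppose that an $\varepsilon$-accurate protocol uses at most $r\Delta$ rounds. Draw $\sigma$ uniformly, and fix the shared randomness so that the success probability over $\sigma$ is at least $1/2$. Party $s$ holds $\sigma_s$, and hence knows every cost except those in $\mathcal A_{1-s}$.

Divide the run into $r$ blocks of $\Delta$ rounds. Suppose that both parties know all messages sent before a block. A message sent by $\mathcal A_{1-s}$ during the block cannot affect a message sent by $\mathcal A_s$ in the same block. Party $s$ can therefore compute all messages that $\mathcal A_s$ sends in it. After one simultaneous exchange of these messages, both parties can reconstruct the whole block.

The simulation uses $r$ exchanges and at most $\beta=nN^3B$ bits. The party that does not hold the depth-$r$ pointers computes the output of one of its agents and forms the list of Step 4. Take
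$$b=\lceil100(\ell+n^3N^3B)\rceil.$$
By Lemma 2, the list contains $w_{r+1}$ with probability at most $0.01+0.1<1/2$, a contradiction. Thus $T>r\Delta$, and (12) gives the stated bound.

Finally, $n$, $\ell$ and $1/\eta$ are bounded by fixed powers of $\kappa_2/\varepsilon$. The hypothesis on $d$ therefore implies (7). ∎

The next two remarks explain why known hard instances do not give Theorem 2.

**Remark 1 (Sums of saddle functions).** Suppose instead that each agent holds a $\mu$-strongly convex–concave function with constants $L_1,L_2$, and that the network seeks the saddle point of the sum. Averaging the Jacobian of a local saddle operator along a segment $\xi$, after mollification if needed, expresses its increment as $\omega=(S+K)\xi$. Here $\mu I\preceq S\preceq L_2I$, and $K$ is skew with $\|K\|\le L_1$. With $\varrho^2=\mu L_2+L_1^2$, it follows that $\|\varrho\xi+\omega\|^2\le6\varrho^2\langle\omega,\xi\rangle/\mu$. Hence
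$$\|\varrho\xi-\omega\|^2\le\Big(1-\frac{2\mu}{3\varrho}\Big)\|\varrho\xi+\omega\|^2.$$
Peaceman–Rachford splitting [19] with exact local resolvents thus gains a digit every $O(\sqrt{\kappa_2}+\kappa_1)$ network-wide averages. In that problem, local computation removes the obstacle found in [10]. In a multi-cluster game only the aggregate mapping is monotone, and Theorem 2 shows that local computation cannot remove it.

**Remark 2 (Quadratic games).** In a quadratic game, each agent can multiply by the transpose of its own Jacobian. The network can then apply the symmetric and skew parts of the game mapping separately. The method of [12, Corollary 1], with restarts, needs $O(\sqrt{\kappa_2}+\bar\kappa_1)$ such products per digit. Non-quadratic costs are therefore essential to Theorem 2.

## V. Round Complexity of Multi-cluster Networks

Combining the two theorems gives the optimal rate.

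**Corollary 1.** Fix a network and parameters $\kappa_1,\kappa_2,\varepsilon$ as in Theorem 2. For all sufficiently large $d$ and all $B$ with $p\log_2p\le B\le2^{\sqrt p}$, the least number $T^*$ of rounds of an $\varepsilon$-accurate protocol satisfies
$$c\,\Delta\ \le\ \frac{T^*}{\sqrt{\kappa_2(1+\kappa_1)}\,\ln(1/\varepsilon)}\ \le\ C\sqrt H\,\mathsf D.$$

*Proof.* Since $\ln B\le\sqrt{Hd}$, the dimension condition of Theorem 2 holds for large $d$. For the upper bound, apply Theorem 1 with $1+\bar\kappa_1\le\sqrt H(1+\kappa_1)$ and $1+\kappa_1\le2\kappa_2$. ∎

### A. Cyclic Clusters

The microgrid experiment in [1] connects its agents by directed cycles. Consider $H$ directed cycles of $n_0\ge2$ agents, joined by a directed cycle through one representative of each, and let $\mathcal G$ contain all these links. Opposite quarter-arcs of one cluster give $\Delta\ge cn_0$, while $\mathsf D\le2n_0+H$. For fixed $H\ge2$, under the conditions of Corollary 1,
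$$T^*=\Theta\Big(n_0\sqrt{\kappa_2(1+\kappa_1)}\,\ln\frac1\varepsilon\Big).$$

### B. Comparison with the Two Special Cases

A single cluster has $\bar\kappa_1=0$, and single-agent clusters have $\mathsf D_{\rm in}=0$. Theorem 1 and Corollary 1 give the following numbers of rounds per digit on a fixed network.

| Problem | General bound | When $\kappa_2=\kappa_1^2$ |
|---|---|---|
| One cluster | $O(\sqrt{\kappa_2})$ | $O(\kappa_1)$ |
| Single-agent clusters | $O(1+\kappa_1)$ | $O(\kappa_1)$ |
| Multi-cluster game, as in Corollary 1 | $\Theta(\sqrt{\kappa_2(1+\kappa_1)})$ | $\Theta(\kappa_1^{3/2})$ |

The separation already occurs with three agents: two partners and one rival whose cost both partners know.

## VI. Conclusions and Future Work

We determined the round complexity of strongly monotone multi-cluster games in high dimension, up to network-dependent factors, when $L_1\le L_2$ and both $\kappa_2$ and $1/\varepsilon$ exceed absolute constants. A rival multiplies the communication that a cluster needs internally by $\sqrt{1+\kappa_1}$ in the worst case. Neither local computation nor knowledge of the rival's cost avoids this factor. Our results do not determine the complexity for $L_1>L_2$, the sharp dependence on the number of clusters, or the sharp network factor when the width is much smaller than the diameter.
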